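\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Law-Invariant Coherent Risk Evaluation of Continuous-Time Markov Chains without Semi-Differentiability}
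\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the risk-averse backward Kolmogorov equation without assuming that the transition risk mappings are differentiable. The state space is Borel, the jump rates are bounded, and the mappings are induced by arbitrary law-invariant coherent measures of risk. The risk generator always exists, possibly with the value $+\infty$, and is an explicit function of the mean upward and downward jumps. For finite chains, the semi-differentiability assumed by Dentcheva and Ruszczy\'nski holds in all directions exactly when the measures are Lipschitz continuous in $\Lc_1$. If the Lipschitz constants are bounded, the equation has a unique solution. In general it is an obstacle problem, whose least supersolution defines a coherent time-consistent risk measure. Nested discrete-time evaluations of bounded additive costs converge to this supersolution for every fixed measure and every time-homogeneous chain. For measures depending on state and time, subject to a continuity condition in time, they converge if the risk of an event of probability $p$ is uniformly $o(\sqrt p)$. This order cannot be improved, and for finite homogeneous models we give a necessary and sufficient condition.
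\end{abstract}

\section{Introduction}

The subject of this paper is the equation that governs the risk of a cost accumulated by a Markov jump process, when each short transition is evaluated by a coherent measure of risk \cite{ADEH}.

In discrete time, such evaluations are well understood. Markov risk measures were introduced in \cite{Rusz}, and their structure was derived from a stochastic form of time consistency in \cite{FanR}. They are compositions of one-step functionals, called transition risk mappings. Compositions of law-invariant measures were recently characterized by adapted law invariance in \cite{BPS}. Law invariance with respect to the final cost is much more restrictive: together with time consistency, it leaves essentially only the entropic measures \cite{KS,BPS,BDMS}.

Dentcheva and Ruszczy\'nski \cite{DR} carried the Markov theory over to finite chains in continuous time. Their main result \cite[Thm.~8.3]{DR} states that the value functions solve a nonlinear system of backward Kolmogorov equations, and \cite[Thm.~9.2]{DR} establishes convergence of discrete-time approximations. Both theorems assume that the dual sets of the transition risk mappings are semi-differentiable, with bounded and measurable semi-derivatives. Semi-differentiability is verified there for two examples and disproved for the worst-case measure.

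Related equations arise from backward stochastic equations on Markov chains \cite{CE} and from sublinear and convex rate operators \cite{KDS,Nendel}. Continuous-time limits of nested evaluations were obtained for diffusions in \cite{Stadje,PS} and for transport-penalized measures in \cite{FKN}. Closest to our work are two limit theorems. Kusuoka and Morimoto \cite{KM} treat iterated law-invariant coherent measures in Brownian and Poisson models. Madan, Pistorius, and Stadje \cite{MPS} treat suitably scaled spectral measures along random walks approximating a L\'evy process. The use of the Kusuoka representation to compute such limits goes back to \cite{KM}, and we claim no novelty for finite generators in Poisson models. To our knowledge, all these limit theorems rely on bounds or scalings that keep the generator finite.

We remove the differentiability and boundedness assumptions for all mappings induced by law-invariant coherent measures. The state space may be any standard Borel space, and the rates need only be bounded and measurable. If $\Gc$ is the set of concave distortions representing the measure used at time $t$ in state $x$, the generator is
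\[
H_t(x,v)=\sup_{g\in\Gc}\Big\{g'(0)\int\big(v(y)-v(x)\big)_+\,G_t(dy|x)-g'(1)\int\big(v(y)-v(x)\big)_-\,G_t(dy|x)\Big\},
\]
where $G_t$ is the jump kernel. If the slopes $g'(0)$ are uniformly bounded, the backward equation has one solution, and it is the only evaluation that agrees with the mappings to first order (Theorem \ref{t:ODE}). Unbounded slopes occur already for the mean--semideviation of any order greater than one. The equation then becomes an obstacle problem. It always has a least supersolution (Theorem \ref{t:least}), which is the value function of a coherent time-consistent risk measure (Theorem \ref{t:path}).

For a homogeneous chain and one fixed measure, the nested evaluations converge to this supersolution with no further assumption (Corollary \ref{c:fixed}). For inhomogeneous chains and variable measures, a continuity condition in time and the uniform bound $o(\sqrt p)$ on the risk of an event of probability $p$ suffice (Theorem \ref{t:approx}). At the order $\sqrt p$, double jumps within one time step become visible and the limit may not exist. For finite homogeneous models, Theorem \ref{t:iff} gives the exact criterion.

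The analysis rests on a two-sided estimate of the risk of a random variable that vanishes outside a rare event (Lemma \ref{l:rare}). The lower estimate increases to the upper one, and this monotonicity takes the place of differentiability. We combine it with two known techniques: the construction of least supersolutions by increasing Lipschitz approximations \cite{Peng,KMPZ}, and comparison arguments for monotone schemes \cite{BS}.

Section \ref{s:prelim} fixes the notation. In section \ref{s:consistency}, we show that the exact consistency hypothesis of \cite{DR}, with the continuity assumed there, admits only linear evaluations, and we replace it by its first-order version. Section \ref{s:short} contains the basic estimate, and section \ref{s:multi} characterizes semi-differentiability. The backward equation is studied in section \ref{s:BDE} and its approximations in section \ref{s:approx}. Section \ref{s:path} extends the results to path-dependent costs.

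\section{Preliminaries}
\label{s:prelim}

\subsection{The Markov Jump Process}

Let $\Xc$ be a standard Borel space, and let $\Lc_\infty(\Xc)$ be the space of bounded Borel functions with the supremum norm. The process $\{X_t\}_{0\le t\le T}$ jumps from $x$ with the rates $G_t(dy|x)$. Here $G_t(\cdot|x)$ is a nonnegative measure on $\Xc\setminus\{x\}$, Borel in $(t,x)$, whose mass is at most a constant $\lambda>0$. The transition function is denoted by $Q_{t,r}(\cdot|x)$. Throughout, $h=r-t$. For $\lambda h\le1$ we set
\[
G_{t,r}(\cdot|x)=\int_t^rG_\tau(\cdot|x)\,d\tau,\qquad
\bar Q_{t,r}(\cdot|x)=\big(1-G_{t,r}(\Xc|x)\big)\delta_x+G_{t,r}(\cdot|x).
\]
Then
\begin{equation}
\label{TV}
Q_{t,r}(\Xc\setminus\{x\}|x)\le\lambda h,\qquad \sup_A\big|Q_{t,r}(A|x)-\bar Q_{t,r}(A|x)\big|\le\lambda^2h^2 .
\end{equation}
To verify the second bound, let $L_\tau$ be the linear generator, whose norm is at most $2\lambda$. The classical backward equation gives $(Q_{t,r}-\bar Q_{t,r})\1_A=\int_t^rL_\tau(Q_{\tau,r}\1_A-\1_A)\,d\tau$, and $\|Q_{\tau,r}\1_A-\1_A\|\le\lambda(r-\tau)$.

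Until section \ref{s:path}, the value functions refer to the costs
\[
Z_T(c,f)=\int_0^Tc_t(X_t)\,dt+f(X_T),
\]
with bounded Borel functions $c$ and $f$. We put $M=\|f\|+T\|c\|$.

\subsection{Measures of Risk}

A \emph{coherent measure of risk} is a monotonic sublinear functional $\rho$ on the bounded random variables of a standard atomless probability space, such that $\rho(Z+k)=\rho(Z)+k$ for constants $k$. It is \emph{law invariant} if $\rho(Z)$ depends only on the distribution of $Z$. By the Kusuoka theorem (see \cite{Kusuoka,JST} and \cite[sec.~4.5--4.6]{FS}), every such measure has the form
\begin{equation}
\label{Kus}
\rho(Z)=\sup_{g\in\Gc}\Big\{\int_0^\infty g\big(P[Z>s]\big)\,ds-\int_0^\infty\check g\big(P[Z<-s]\big)\,ds\Big\},\qquad \check g(p)=1-g(1-p).
\end{equation}
Here $\Gc$ is a nonempty set of concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$; a jump at $0$ is allowed. Since $\check g(p)\le p\le g(p)$, we have $\rho(Z)\ge\Eb Z$.

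We fix a family $\rho_{t,x}$ of law-invariant coherent measures such that $(t,x)\mapsto\rho_{t,x}(Z)$ is Borel for every $Z$. The \emph{transition risk mappings} are
\begin{equation}
\label{sigma}
\sigma_t(x,m,\phi)=\rho_{t,x}\big(\phi(Y)\big),\qquad Y\sim m,\quad\phi\in\Lc_\infty(\Xc).
\end{equation}
A kernel written in place of $m$ is evaluated at $x$. The functions $g$ are left-continuous, so $\rho_{t,x}(Z)$ is the supremum of $\rho_{t,x}$ over the finitely supported distributions with rational atoms and weights that are stochastically smaller than $Z$. Hence it is jointly Borel in $t$, $x$, and the distribution of $Z$, and the recursions below produce Borel functions.

Let $\{\Fc_t\}$ be the filtration of $X$, and let $\Zc_t$ be the space of bounded $\Fc_t$-measurable functions of the path. A \emph{dynamic risk measure} is a family of mappings $\varrho_{t,T}:\Zc_T\to\Zc_t$. It is \emph{coherent} if they are monotonic and sublinear, and $\varrho_{t,T}(Z+Y)=\varrho_{t,T}(Z)+Y$ for $Y\in\Zc_t$. It is \emph{time-consistent} if $\varrho_{t,T}\circ\varrho_{r,T}=\varrho_{t,T}$ for $t\le r$.

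\section{Exact and Infinitesimal Consistency}
\label{s:consistency}

A dynamic risk measure is \emph{stochastically conditionally time-consistent} \cite[Def.~3.1]{DR} if the following holds for all $t\le r$ and every history up to time $t$: whenever the conditional distribution of $\varrho_{r,T}(Z)$ is stochastically smaller than that of $\varrho_{r,T}(W)$, we have $\varrho_{t,T}(Z)\le\varrho_{t,T}(W)$ at this history. A coherent measure with this property is time-consistent and satisfies $\varrho_{t,T}(\1_AZ)=\1_A\varrho_{t,T}(Z)$ for $A\in\Fc_t$ \cite[Thm.~3.2]{DR}.

The next result explains why we do not keep this hypothesis. It is an analogue of the theorem of Kupper and Schachermayer \cite{KS} for a filtration with atoms. The Lipschitz condition in it is \cite[Assumption~5.2]{DR} with $r=T$, read as a condition on $\varrho_{t,T}$.

\begin{theorem}
\label{t:rigid}
Let $\Xc$ be finite, and let $\varrho$ be coherent and stochastically conditionally time-consistent. Fix a history up to time $t$. Let $R(Z)$ be the value of $\varrho_{t,T}(Z)$ at this history, $P$ the conditional law of the path, and $\xi^0$ the continuation without jumps. If $R$ is Lipschitz continuous in $\Lc_q(P)$ for some $q<\infty$, then for some $\theta\ge0$
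\[
R(Z)=Z(\xi^0)+\theta\,\Eb\big[Z-Z(\xi^0)\big],\qquad Z\in\Zc_T .
\]
\end{theorem}

\begin{proof}
Taking $r=T$ in the definition, we see that $R$ is law invariant under $P$. Let $B$ be the event that a jump occurs after $t$. We may assume that $P(B)>0$. For $A\subset B$ with $P(A)=p$, put $\alpha(p)=R(\1_A)$ and $\beta(p)=-R(-\1_A)$. Then $0\le\beta\le\alpha$, and $\alpha(p)\to0$ as $p\downarrow0$.

Take $p>0$ with $2p\le P(B)$ and $\alpha(2p)<1$. The time $\tau$ of the first jump after $t$ has no atoms in $[t,T]$. We can thus choose $s<s'$ so that $A_1=\{\tau\le s\}$ and $A_2=\{s<\tau\le s'\}$ both have probability $p$. On $A_1^c$ the history up to $s$ is determined, and hence $\varrho_{s,T}(\1_{A_2})=k\1_{A_1^c}$ with a constant $k\in[0,1]$. For $z_1,z_2\ge0$, time consistency yields
\[
R(z_1\1_{A_1}+z_2\1_{A_2})=R(z_1\1_{A_1}+kz_2\1_{A_1^c})=kz_2+\alpha(p)(z_1-kz_2)_+-\beta(p)(z_1-kz_2)_- .
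\]
At $(z_1,z_2)=(0,1)$ we get $\alpha(p)=k(1-\beta(p))$. At $(1,1)$ we get $k\le\alpha(2p)<1$. Near $(1,1)$ the right hand side therefore equals $\alpha(p)z_1+k(1-\alpha(p))z_2$. By law invariance it is symmetric in $z_1,z_2$, so that $\alpha(p)=k(1-\alpha(p))$. The two formulas for $\alpha(p)$ imply $\alpha(p)=\beta(p)$; if $k=0$, both numbers vanish.

The set $\{Z:R(Z)=-R(-Z)\}$ is a closed linear subspace of $\Zc_T$, and $R$ is linear on it. It contains the constants and the indicators of all sufficiently small subsets of $B$. As $B$ is atomless and $B^c=\{\xi^0\}$, this subspace is all of $\Zc_T$. Then $\alpha$ is additive and nonnegative, so $\alpha(p)=\theta p$, and the formula follows.
\end{proof}

Thus the only such measure that dominates the expectation is the expectation itself. The proof of \cite[Thm.~8.3]{DR}, however, uses exact consistency only through the bound $O(h^{1+1/q})$ on the defect
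\begin{equation}
\label{defect}
\varDelta_{t,r}(x)=v_t(x)-\int_t^rc_\tau(x)\,d\tau-\sigma_t(x,Q_{t,r},v_r)
\end{equation}
of the value function $v$; see \cite[Thm.~5.3]{DR}. We require less.

\begin{definition}
\label{d:inf}
A bounded Borel function $v:[0,T]\times\Xc\to\R$ with $v_T=f$ is \emph{infinitesimally consistent} with $\sigma$ if
\begin{enumerate}
\item $|\varDelta_{t,r}(x)|\le C(r-t)$ for some constant $C$, all $t\le r$, and all $x$;
\item for every $x$ and almost every $t$, $\varDelta_{t,r}(x)=o(r-t)$ as $r\downarrow t$.
\end{enumerate}
\end{definition}

The mappings in \cite{DR} are not required to have the form \eqref{sigma}, although all examples there do. By Theorem \ref{t:rigid}, the only instances of \cite[Thm.~8.3]{DR} that we leave out are linear evaluations with $\theta\ne1$.

\section{Risk of Rare Transitions}
\label{s:short}

Consider one measure $\rho$ of the form \eqref{Kus}. For $0<\eps\le1/2$, take disjoint events $A$ and $B$ of probability $\eps$ and define
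\begin{equation}
\label{psie}
\psi^\eps(u,w)=\frac1\eps\,\rho(u\1_A-w\1_B)=\sup_{g\in\Gc}\Big\{\frac{g(\eps)}{\eps}\,u-\frac{\check g(\eps)}{\eps}\,w\Big\},\qquad u,w\ge0 .
\end{equation}
As $\eps\downarrow0$, the ratio $g(\eps)/\eps$ increases to a limit $g'(0)\in[1,\infty]$, and $\check g(\eps)/\eps$ decreases to $g'(1)\in[0,1]$. Consequently, with the convention $\infty\cdot0=0$,
\begin{equation}
\label{psi}
\psi^\eps(u,w)\ \uparrow\ \psi(u,w)=\sup_{g\in\Gc}\big\{g'(0)\,u-g'(1)\,w\big\}.
\end{equation}
The functions $\psi^\eps$ and $\psi$ are sublinear, nondecreasing in $u$, nonincreasing in $w$, and bounded below by $u-w$.

\begin{lemma}
\label{l:rare}
Every bounded $Z$ satisfies $\rho(Z)\le\psi(\Eb Z_+,\Eb Z_-)$. If $P[Z\ne0]\le\eps$, then also $\rho(Z)\ge\psi^\eps(\Eb Z_+,\Eb Z_-)$.
\end{lemma}

\begin{proof}
Since $g$ is concave and $\check g$ is convex, we have $g(p)\le g'(0)p$ and $\check g(p)\ge g'(1)p$ for all $p$. For $p\le\eps$ we also have $g(p)\ge p\,g(\eps)/\eps$ and $\check g(p)\le p\,\check g(\eps)/\eps$. We substitute these bounds into \eqref{Kus} and use $\int_0^\infty P[\pm Z>s]\,ds=\Eb Z_\pm$.
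\end{proof}

We need three more characteristics of $\rho$:
\[
a=\psi(1,0)\in[1,\infty],\qquad b=-\psi(0,1)\in[0,1],\qquad\gamma(p)=\sup_{g\in\Gc}g(p).
\]
The number $\gamma(p)$ is the risk of the indicator of an event of probability $p$. The function $\gamma$ is nondecreasing, and $\gamma(p)/p\ge1$ increases to $a$ as $p\downarrow0$. Together with Lemma \ref{l:rare}, this shows that $a$ is the Lipschitz constant of $\rho$ in $\Lc_1$.

We use the norm $|u|+|w|$ on $\R^2$. The function $\psi^\eps$ is Lipschitz continuous with the constant $\min(a,1/\eps)$. If $a<\infty$, then $\psi$ is Lipschitz continuous as well, and $\psi^\eps\to\psi$ uniformly on bounded sets. If $a=\infty$, then
\begin{equation}
\label{singular}
\psi(u,w)=+\infty\ \text{ for }u>0,\qquad\psi(0,w)=-bw .
\end{equation}

\begin{example}
\label{e:avar}
The Average Value at Risk at level $\alpha\in(0,1)$ has the single distortion $g(p)=\min(p/\alpha,1)$. Hence $\psi(u,w)=u/\alpha$.
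\end{example}

\begin{example}
\label{e:semi}
Let $\rho(Z)=\Eb Z+\kappa\|(Z-\Eb Z)_+\|_q$ with $\kappa\in(0,1]$. For $Z=u\1_A-w\1_B$ we have $\Eb(Z-\Eb Z)_+=\eps u+\eps(w-u)_++O(\eps^2)$. Thus, for $q=1$,
\[
\psi(u,w)=u-w+\kappa\max(u,w).
\]
For $q>1$ we have $\gamma(p)=p+\kappa(1-p)p^{1/q}$, so that $a=\infty$. Moreover, $\rho(-\1_B)=-\eps+\kappa\eps(1-\eps)^{1/q}$, so that $b=1-\kappa$.
\end{example}

From now on, subscripts $t,x$ indicate the characteristics of $\rho_{t,x}$. For a measure $m$ on $\Xc$, or a kernel evaluated at $x$, let
\[
J_x(m,\phi)=\Big(\int\big(\phi(y)-\phi(x)\big)_+\,m(dy),\ \int\big(\phi(y)-\phi(x)\big)_-\,m(dy)\Big).
\]
If $m$ is a probability measure with $m(\Xc\setminus\{x\})\le\eps$, Lemma \ref{l:rare} reads
\begin{equation}
\label{sandwich}
\psi^\eps_{t,x}\big(J_x(m,\phi)\big)\le\sigma_t(x,m,\phi)-\phi(x)\le\psi_{t,x}\big(J_x(m,\phi)\big).
\end{equation}
This applies to $m=Q_{t,r}$ when $\lambda h\le\eps$. Furthermore, \eqref{TV} gives
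\begin{equation}
\label{JQ}
\big|J_x(Q_{t,r},\phi)-J_x(G_{t,r},\phi)\big|\le4\|\phi\|\lambda^2h^2 .
\end{equation}

\section{Differentiation of Risk Multikernels}
\label{s:multi}

In this section $\Xc$ is finite, has at least two elements, and the time index is omitted. Let $\Ac(x,m)$ be the convex compact set of probability measures whose support function is $\sigma(x,m,\cdot)$. The \emph{risk multikernel} $\Mf(Q)$ is the set of stochastic matrices whose $x$th row belongs to $\Ac(x,Q(\cdot|x))$ for each $x$. Let $K$ be a generator matrix, that is, a matrix with nonnegative off-diagonal entries and zero row sums. Following \cite[Def.~7.4]{DR}, we call $\Mf$ \emph{semi-differentiable} at the identity $I$ in the direction $K$ if the sets $h_n^{-1}[\Mf(I+h_nK_n)-I]$ have a common limit in the Pompeiu--Hausdorff distance, for all $h_n\downarrow0$ and all generator matrices $K_n\to K$.

\begin{theorem}
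\label{t:semi}
\begin{enumerate}
\item If $a_x<\infty$ for all $x$, then $\Mf$ is semi-differentiable in every direction $K$. The semi-derivative consists of the matrices whose rows belong to the sets
\[
\Gf(x)=\Big\{\sum_{y\ne x}\ell(y)K(y|x)(\delta_y-\delta_x):\ b'\le\ell(\cdot)\le a'\text{ for some }(a',b')\in\Kc_x\Big\},
\]
where $\Kc_x$ is the closed convex hull of $\{(g'(0),g'(1)):g\in\Gc_x\}$. The support function of $\Gf(x)$ is $\phi\mapsto\psi_x(J_x(K,\phi))$.
\item If $a_x=\infty$ for some $x$, then $\Mf$ is not semi-differentiable in any direction $K$ with $K(x|x)\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The difference quotient is the product of the convex compact sets $h_n^{-1}[\Ac(x,\delta_x+h_nK_n(\cdot|x))-\delta_x]$. Let $s_n$ be the support function of the $x$th factor. For every $\eps$ and all large $n$, \eqref{sandwich} yields
\[
\psi^\eps_x\big(J_x(K_n,\phi)\big)\le s_n(\phi)\le\psi_x\big(J_x(K_n,\phi)\big),\qquad\phi\in\Lc_\infty(\Xc).
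\]
If $a_x<\infty$, it follows that $s_n(\phi)\to\psi_x(J_x(K,\phi))$ uniformly for $\|\phi\|\le1$. The set $\Gf(x)$ is convex and compact. For a fixed pair $(a',b')$, the integral of $\phi$ is maximized by taking $\ell(y)=a'$ if $\phi(y)>\phi(x)$, and $\ell(y)=b'$ otherwise. Hence the limit is the support function of $\Gf(x)$. Uniform convergence of support functions on the unit ball is convergence in the Pompeiu--Hausdorff distance, which proves (i).

In case (ii), $s_n(\1_{\Xc\setminus\{x\}})\to\infty$ by \eqref{singular}. A convergent sequence of bounded sets is uniformly bounded, so no limit exists.
\end{proof}

For Example \ref{e:avar}, and for Example \ref{e:semi} with $q=1$, we recover Theorems 7.6 and 7.7 of \cite{DR}. Part (ii) shows that the latter theorem must be restricted to the order $q=1$, which is the case treated in its proof.

\section{The Backward Equation}
\label{s:BDE}

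We return to a general state space. Define the \emph{risk generator} and its approximations by
\[
H_t(x,\phi)=\psi_{t,x}\big(J_x(G_t,\phi)\big),\qquad H^\eps_t(x,\phi)=\psi^\eps_{t,x}\big(J_x(G_t,\phi)\big).
\]
Then $-2\lambda\|\phi\|\le H^\eps_t(x,\phi)\uparrow H_t(x,\phi)\le+\infty$. Both functions vanish on constants. They are sublinear in $\phi$, because $a'z_+-b'z_-=\max(a'z,b'z)$ for $a'\ge b'$. The backward equation is
\begin{equation}
\label{ODE}
\frac{dv_t(x)}{dt}=-c_t(x)-H_t(x,v_t),\qquad v_T=f .
\end{equation}

\begin{definition}
A bounded Borel function $v$ is a \emph{supersolution} of \eqref{ODE} if $v_T\ge f$ and
\begin{equation}
\label{super}
v_t(x)\ge v_r(x)+\int_t^r\big[c_\tau(x)+H_\tau(x,v_\tau)\big]\,d\tau,\qquad t\le r,\quad x\in\Xc .
\end{equation}
It is a \emph{subsolution} if the opposite inequalities hold, and a \emph{solution} if equalities hold.
\end{definition}

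We use the same terms with $H^\eps$ in place of $H$. A supersolution with $|v|\le M$ satisfies
\begin{equation}
\label{onesided}
v_t(x)\ge v_r(x)-C_0(r-t),\qquad C_0=\|c\|+2\lambda M .
\end{equation}

\begin{lemma}
\label{l:comp}
Let $F=H^\eps$, or let $F=H$ and $\sup_{t,x}a_{t,x}<\infty$. The equation with the generator $F$ has a unique solution, which is bounded by $M$ and Lipschitz continuous in $t$, uniformly in $x$. Every subsolution lies below every supersolution.
\end{lemma}

\begin{proof}
Put $L=\lambda/\eps$ or $L=\lambda\sup a_{t,x}$, respectively. Then $F_t(x,\phi)\le L(\sup\phi-\phi(x))$. By sublinearity, $F_t(x,\cdot)$ is Lipschitz continuous with the constant $2L$. Picard iteration in the space of bounded Borel functions gives a solution, which is uniformly Lipschitz continuous in $t$.

Let $d$ be a subsolution minus a supersolution, and let $\mu(t)=\sup\{d_\tau(y)_+:\tau\ge t,\ y\in\Xc\}$. Sublinearity gives
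\[
d_t(x)\le d_r(x)+\int_t^rF_\tau(x,d_\tau)\,d\tau\le d_r(x)+L\int_t^r\big(\mu(\tau)-d_\tau(x)\big)\,d\tau .
\]
Suppose $d_t(x)>0$, and let $s=\inf\{r\ge t:d_r(x)\le0\}$; the set contains $T$. Letting $r\to s$ within this set, we obtain $d_t(x)\le L\int_t^s\mu(\tau)\,d\tau$. Hence $\mu(t)\le L\int_t^T\mu(\tau)\,d\tau$, and $\mu=0$ by Gronwall's inequality. This proves comparison and uniqueness. Comparison with $\pm(\|f\|+(T-t)\|c\|)$ gives the bound $M$.
\end{proof}

Let $v^\eps$ be the solution corresponding to $H^\eps$.

\begin{theorem}
\label{t:least}
As $\eps\downarrow0$, the functions $v^\eps$ increase to the least supersolution $v^*$ of \eqref{ODE}. It is right-continuous in $t$, and satisfies $|v^*|\le M$ and $v^*_T=f$. Moreover:
\begin{enumerate}
\item On every interval $[0,r]$, it is the least supersolution with the final value $v^*_r$.
\item If $\int_0^Ta_{t,x}\,dt<\infty$ for a state $x$, then equality holds in \eqref{super} at this state. If $a_{t,x}$ is bounded in $(t,x)$, then $v^*$ is the unique solution of \eqref{ODE}.
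\item For every $x$ and almost every $t$ with $a_{t,x}=\infty$,
\begin{equation}
\label{obstacle}
v^*_t(y)\le v^*_t(x)\quad\text{for $G_t(\cdot|x)$-almost all }y,
\end{equation}
and $H_t(x,v^*_t)=b_{t,x}\int\big(v^*_t(y)-v^*_t(x)\big)\,G_t(dy|x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\eps'<\eps$, the function $v^{\eps'}$ is a supersolution for $H^\eps$. By Lemma \ref{l:comp}, $v^\eps\le v^{\eps'}\le M$, so the limit $v^*$ exists. Letting $\eps'\downarrow0$ and using dominated convergence, we see that $v^*$ is a supersolution for each $H^\eps$. By monotone convergence, it is a supersolution for $H$. Any supersolution for $H$ is one for each $H^\eps$, and thus dominates $v^*$. As a supremum of continuous functions, $t\mapsto v^*_t(x)$ is lower semicontinuous. Together with \eqref{onesided}, this gives right-continuity.

To prove (i), let $v'$ be the least supersolution on $[0,r]$ with the final value $v^*_r$. Clearly $v'\le v^*$. Extended by $v^*$ on $[r,T]$, it is a supersolution on $[0,T]$, so $v'\ge v^*$.

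In (ii), the functions $\psi^\eps_{t,x}$ have the common Lipschitz constant $a_{t,x}$. Hence $H^\eps_t(x,v^\eps_t)\to H_t(x,v^*_t)$ for almost every $t$, and $|H^\eps_t(x,v^\eps_t)|\le2\lambda Ma_{t,x}$. We can therefore pass to the limit in the integral equation for $v^\eps$ at $x$. Uniqueness follows from Lemma \ref{l:comp}.

Finally, \eqref{super} implies that $H_t(x,v^*_t)<\infty$ for almost every $t$, and (iii) follows from \eqref{singular}.
\end{proof}

Thus, at a state with $a_{t,x}=\infty$, the values of the successor states form an obstacle, and the rates of downward jumps are multiplied by $b_{t,x}$. We can now prove the counterpart of \cite[Thm.~8.3]{DR}.

\begin{theorem}
\label{t:ODE}
Let $\sigma$ be any family of transition risk mappings of the form \eqref{sigma}.
\begin{enumerate}
\item Suppose $v$ is infinitesimally consistent with $\sigma$, and $t\mapsto v_t$ is continuous in $\Lc_\infty(\Xc)$. Then $v$ is a supersolution. For every $x$, equation \eqref{ODE} holds at almost every $t$ with $a_{t,x}<\infty$.
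\item If $a_{t,x}$ is bounded, then exactly one function is infinitesimally consistent with $\sigma$, namely the solution $v^*$ of \eqref{ODE}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v$ be continuous and satisfy condition (i) of Definition \ref{d:inf}. Since $\rho_{t,x}\ge\Eb$, we have $\sigma_t(x,Q_{t,r},v_r)\ge v_r(x)-2\lambda h\|v\|$. Hence $t\mapsto v_t(x)-C't$ is nonincreasing for some $C'$. It follows that the derivative $\dot v_t(x)$ exists almost everywhere, and
\begin{equation}
\label{BV}
v_t(x)-v_r(x)\ge-\int_t^r\dot v_\tau(x)\,d\tau .
\end{equation}

Fix $x$ and put $j(\tau)=J_x(G_\tau,v_\tau)$. Let $t<T$ be a Lebesgue point of $j$ and of $c_\cdot(x)$ at which $\dot v_t(x)$ exists. By \eqref{JQ} and the continuity of $v$,
\[
J_x(Q_{t,r},v_r)=\int_t^rj(\tau)\,d\tau+o(h)=h\,j(t)+o(h).
\]
By \eqref{defect}, as $r\downarrow t$,
\begin{equation}
\label{quot}
\frac{\sigma_t(x,Q_{t,r},v_r)-v_r(x)}h+\frac{\varDelta_{t,r}(x)}h\ \longrightarrow\ -\dot v_t(x)-c_t(x).
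\end{equation}
In view of \eqref{sandwich}, the lower limit of the first quotient is at least $\psi^\eps_{t,x}(j(t))$ for each $\eps$, and hence at least $H_t(x,v_t)$. If $a_{t,x}<\infty$, then $\psi_{t,x}$ is continuous, and the upper bound in \eqref{sandwich} shows that this quotient converges to $H_t(x,v_t)$. For an infinitesimally consistent $v$, the second quotient tends to zero for almost every $t$. Together with \eqref{BV}, this proves (i).

If $a_{t,x}\le A$, then $|\sigma_t(x,Q_{t,r},v_r)-v_r(x)|\le2A\lambda h\|v\|$. Condition (i) of Definition \ref{d:inf} is then equivalent to the Lipschitz continuity of $t\mapsto v_t$. For such functions, \eqref{quot} shows that condition (ii) is equivalent to the validity of \eqref{ODE} almost everywhere. Lemma \ref{l:comp} and Theorem \ref{t:least} complete the proof.
\end{proof}

The continuity required in part (i) is automatic if $\gamma_{t,x}(p)\to0$ uniformly as $p\downarrow0$, for example under a uniform Lipschitz condition in some $\Lc_q$, $q<\infty$. When $a_{t,x}$ is unbounded, $v^*$ need not be infinitesimally consistent; for instance, it may jump at $T$. Its role in that case is established in the next section.

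\section{Convergence of Discrete-Time Approximations}
\label{s:approx}

Let $\pi=\{0=t_0<\dots<t_N=T\}$ be a partition with steps $h_i=t_{i+1}-t_i$ and mesh $|\pi|$. The nested evaluation is defined by
\begin{equation}
\label{DP}
v^\pi_{t_i}(x)=\int_{t_i}^{t_{i+1}}c_\tau(x)\,d\tau+\sigma_{t_i}\big(x,Q_{t_i,t_{i+1}},v^\pi_{t_{i+1}}\big),\qquad v^\pi_T=f .
\end{equation}
Clearly $|v^\pi|\le M$. If $c$ is continuous in $t$, uniformly in $x$, then replacing the integral by $h_ic_{t_i}(x)$, as in \cite{DR}, does not affect the limit. Any other initial time may be used in place of $0$.

The recursion samples the measures at the grid points, so some regularity in time is needed. The following assumption is void if the measures do not depend on time, and it places no restriction on $G$ or $c$.

\begin{assumption}
\label{a:time}
The functions $t\mapsto\rho_{t,x}(Z)$ are continuous for all $x$ and $Z$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $t,\tau,x$ and $u,w\ge0$,
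\[
\psi_{t,x}(u,w)\le\psi_{\tau,x}(u,w)+\omega(|t-\tau|)(u+w).
\]
\end{assumption}

We begin with the lower bound.

\begin{lemma}
\label{l:lower}
Under Assumption \ref{a:time}, for every $\eps$ and $x$,
\[
\max_i\big(v^\eps_{t_i}(x)-v^\pi_{t_i}(x)\big)_+\to0\quad\text{as }|\pi|\to0 .
\]
\end{lemma}

\begin{proof}
Let $\lambda|\pi|\le\eps$. The constants $C$ below do not depend on $\pi$ or $x$. Put $K_i=G_{t_i,t_{i+1}}$ and
\[
B_i\phi(x)=\phi(x)+\psi^\eps_{t_i,x}\big(J_x(K_i,\phi)\big).
\]
By \eqref{psie}, $B_i\phi(x)$ is a supremum of linear forms $\phi(x)+\int\ell(y)(\phi(y)-\phi(x))K_i(dy|x)$ over a fixed set of functions with $0\le\ell\le1/\eps$. In these forms the coefficient of $\phi(x)$ lies in $[0,1]$. Therefore
\begin{equation}
\label{B}
B_i\phi(x)-B_i\phi'(x)\le(\phi-\phi')_+(x)+\frac1\eps\int(\phi-\phi')_+(y)\,K_i(dy|x).
\end{equation}
By \eqref{sandwich} and \eqref{JQ},
\begin{equation}
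\label{Blow}
\sigma_{t_i}\big(x,Q_{t_i,t_{i+1}},v^\pi_{t_{i+1}}\big)\ge B_iv^\pi_{t_{i+1}}(x)-Ch_i^2 .
\end{equation}

Next, consider the local errors
\[
e_i(x)=\Big|v^\eps_{t_i}(x)-\int_{t_i}^{t_{i+1}}c_\tau(x)\,d\tau-B_iv^\eps_{t_{i+1}}(x)\Big|,\qquad E^\pi(x)=\sum_ie_i(x).
\]
Fix $x$, put $j(\tau)=J_x(G_\tau,v^\eps_\tau)$, and let $j^\pi$ be the step function formed by the averages of $j$ over the intervals of $\pi$. Since $v^\eps$ is uniformly Lipschitz continuous in time, $J_x(K_i,v^\eps_{t_{i+1}})$ differs from $\int_{t_i}^{t_{i+1}}j(\tau)\,d\tau$ by at most $Ch_i^2$. Hence
\[
E^\pi(x)\le C|\pi|+\frac1\eps\int_0^T|j-j^\pi|\,d\tau+\sum_i\int_{t_i}^{t_{i+1}}\big|\psi^\eps_{\tau,x}(j(\tau))-\psi^\eps_{t_i,x}(j(\tau))\big|\,d\tau .
\]
The averages $j^\pi$ converge to $j$ in $\Lc_1$. The last sum tends to zero by Assumption \ref{a:time} and dominated convergence. Thus $E^\pi(x)\to0$.

Let $d_i=(v^\eps_{t_i}-v^\pi_{t_i})_+$, so that $d_N=0$. From \eqref{B} and \eqref{Blow},
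\[
d_i(x)\le d_{i+1}(x)+\frac1\eps\int d_{i+1}(y)\,K_i(dy|x)+e_i(x)+Ch_i^2 .
\]
Summing these inequalities, we find that $\bar d^{\,\pi}_t=\max\{d_i:t_i\ge t\}$ satisfies
\[
\bar d^{\,\pi}_t(x)\le E^\pi(x)+C|\pi|+\frac1\eps\int_t^T\!\!\int\bar d^{\,\pi}_\tau(y)\,G_\tau(dy|x)\,d\tau .
\]
Take any sequence of partitions with $|\pi|\to0$, and let $\mu(t)=\sup_x\limsup\bar d^{\,\pi}_t(x)$. This function is nonincreasing. As $\bar d^{\,\pi}\le2M$, Fatou's lemma gives $\mu(t)\le(\lambda/\eps)\int_t^T\mu(\tau)\,d\tau$, and so $\mu=0$.
\end{proof}

The upper bound has to be obtained without any Lipschitz property of the generator.

\begin{lemma}
\label{l:upper}
Let Assumption \ref{a:time} hold, let $v$ be a supersolution with $|v|\le M$, and let $0<\lambda h\le1$. Put $p^+=Q_{t,r}(\{y:v_r(y)>v_r(x)\}\,|\,x)$. The defect \eqref{defect} of $v$ satisfies
\begin{align}
-\varDelta_{t,r}(x)&\le C\big[h\,\omega(h)+\gamma_{t,x}(\lambda h)^2+\gamma_{t,x}(\lambda^2h^2)\big],\label{upA}\\
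-\varDelta_{t,r}(x)&\le C\big[h\,\omega(h)+h^2+\gamma_{t,x}(p^+)\big],\label{upB}
\end{align}
where $C$ depends only on $\lambda$, $M$, and $\|c\|$.
\end{lemma}

\begin{proof}
We omit the subscripts $t,x$. Let $\phi=v_r-v_r(x)$, let $Y\sim Q_{t,r}(\cdot|x)$, and put
\[
Z=\phi(Y),\qquad D=v_t(x)-v_r(x)-\int_t^rc_\tau(x)\,d\tau .
\]
Then $-\varDelta_{t,r}(x)=\rho(Z)-D$, and we may assume that $D<\rho(Z)$.

For $\tau\in[t,r]$, inequality \eqref{onesided} gives $v_\tau(y)\ge v_r(y)-C_0h$ and $v_\tau(x)\le v_t(x)+C_0h\le v_r(x)+D+2C_0h$. Thus
\[
v_\tau(y)-v_\tau(x)\ge\phi(y)-\eta,\qquad\text{where }\eta=D_++3C_0h .
\]
Define $u=\int(\phi(y)-\eta)_+\,G_{t,r}(dy|x)$ and $w=\int(\phi(y)-\eta)_-\,G_{t,r}(dy|x)$. We use \eqref{super}, Assumption \ref{a:time}, the fact that $\psi$ is a supremum of linear functions, and its monotonicity in each argument:
\begin{equation}
\label{D}
D+2M\lambda h\,\omega(h)\ge\int_t^r\psi\big(J_x(G_\tau,v_\tau)\big)\,d\tau\ge\psi\Big(\int_t^rJ_x(G_\tau,v_\tau)\,d\tau\Big)\ge\psi(u,w).
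\end{equation}

To prove \eqref{upA}, use \eqref{TV} to couple $Y$ with $\bar Y\sim\bar Q_{t,r}(\cdot|x)$ so that $P[Y\ne\bar Y]\le\lambda^2h^2$. The variable $\bar Z=(\phi(\bar Y)-\eta)\1_{\{\bar Y\ne x\}}$ has $\Eb\bar Z_+=u$ and $\Eb\bar Z_-=w$. Moreover,
\[
Z\le\bar Z+\eta\1_{\{\bar Y\ne x\}}+2M\1_{\{Y\ne\bar Y\}} .
\]
By coherence and Lemma \ref{l:rare},
\[
\rho(Z)\le\psi(u,w)+\eta\,\gamma(\lambda h)+2M\gamma(\lambda^2h^2).
\]
Since $D<\rho(Z)\le2M\gamma(\lambda h)$ and $\lambda h\le\gamma(\lambda h)$, we have $\eta\le C\gamma(\lambda h)$. Now \eqref{upA} follows from \eqref{D}.

To prove \eqref{upB}, observe that $Z\le-Z_-+2M\1_{\{Z>0\}}$. By Lemma \ref{l:rare},
\[
\rho(Z)\le-b\,\Eb Z_-+2M\gamma(p^+).
\]
In particular, $\eta\le2M\gamma(p^+)+3C_0h$. On the other hand, \eqref{TV} gives
\[
\psi(u,w)\ge-bw\ge-b\,\Eb Z_--2M\lambda^2h^2-\eta\lambda h .
\]
Combining these estimates with \eqref{D} and $\lambda h\le1$, we obtain \eqref{upB}.
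\end{proof}

We shall apply Lemma \ref{l:upper} to the function $\tilde v$ defined by $\tilde v_t=v^*_t$ for $t<T$ and $\tilde v_T=\lim_{t\uparrow T}v^*_t$. By \eqref{onesided}, the limit exists and is at least $f$. Letting $r\uparrow T$ in \eqref{super}, we see that $\tilde v$ is a supersolution.

Suppose that, for some state $x$, we have $a_{t,x}=\infty$ for all $t$, and the measures $G_t(\cdot|x)$ have the same null sets. Then
\begin{equation}
\label{always}
\tilde v_r(y)\le\tilde v_r(x)\quad\text{for $G_0(\cdot|x)$-almost all $y$, for every }r\in[0,T].
\end{equation}
Indeed, it suffices to pass to the limit along a sequence of times at which \eqref{obstacle} holds, decreasing to $r$ if $r<T$, and increasing to $T$ otherwise.

\begin{theorem}
\label{t:approx}
Suppose Assumption \ref{a:time} and one of the following conditions are satisfied:
\begin{enumerate}
\item[{\rm(a)}] $\sup_{t,x}\gamma_{t,x}(p)=o(\sqrt p)$ as $p\downarrow0$;
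\item[{\rm(b)}] $a_{t,x}=\infty$ for all $(t,x)$, and for each $x$ the null sets of $G_t(\cdot|x)$ do not depend on $t$.
\end{enumerate}
Then $v^\pi_0(x)\to v^*_0(x)$ for every $x$, as $|\pi|\to0$. If $t\mapsto v^*_t(x)$ is continuous on $[0,T]$, then also $\max_i|v^\pi_{t_i}(x)-v^*_{t_i}(x)|\to0$.
\end{theorem}

\begin{proof}
In case (a), inequality \eqref{upA} shows that the defect of $\tilde v$ satisfies $-\varDelta_{t,r}(x)\le h\,\vartheta(h)$ for all $t$ and $x$, with a nondecreasing function $\vartheta$ such that $\vartheta(0+)=0$. In case (b), \eqref{always} holds at all states. Almost surely, no jump of the chain increases $\tilde v_r$, so $p^+=0$. The same bound then follows from \eqref{upB}.

The mappings $\sigma_t$ are monotonic and commute with the addition of constants. Backward induction therefore gives
\begin{equation}
\label{upsum}
v^\pi_{t_i}\le\tilde v_{t_i}+(T-t_i)\,\vartheta(|\pi|).
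\end{equation}
As $v^\pi_T=v^*_T$, we have $v^\pi\le v^*+T\vartheta(|\pi|)$ on the whole grid. The matching lower bound follows from Lemma \ref{l:lower}, because $v^\eps\uparrow v^*$. If $t\mapsto v^*_t(x)$ is continuous, the latter convergence is uniform in $t$ by Dini's theorem.
\end{proof}

Condition (a) holds if $a_{t,x}$ is bounded, and more generally if the measures are uniformly Lipschitz continuous in $\Lc_q$ for some $q<2$.

\begin{corollary}
\label{c:fixed}
Suppose the chain is time-homogeneous and $\rho_{t,x}=\rho$ is an arbitrary law-invariant coherent measure. Then $v^\pi_0(x)\to v^*_0(x)$ for every $x$. If, in addition, the chain is finite and irreducible and $\rho$ is not Lipschitz continuous in $\Lc_1$, then
\[
v^*_t(x)=\max_yf(y)+\int_t^T\max_yc_\tau(y)\,d\tau,\qquad t<T .
\]
\end{corollary}

\begin{proof}
Condition (a) holds if $a<\infty$, and condition (b) holds if $a=\infty$. In the last assertion, the right hand side does not depend on $x$ and is a supersolution. Conversely, \eqref{always} and irreducibility imply that $\tilde v_t$ is constant on $\Xc$. Hence $\tilde v_T\ge\max f$, and \eqref{super} gives $-d\tilde v_t/dt\ge\max_yc_t(y)$ almost everywhere. It remains to integrate, as in \eqref{BV}.
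\end{proof}

In particular, on a finite irreducible chain, nesting the mean--semideviation of any order $q>1$ leads to the worst-case cost, however small $\kappa>0$ is.

For finite homogeneous models with state-dependent measures, we can determine exactly when $v^*$ is the limit. Call a state $x$ \emph{singular} if $a_x=\infty$, and call $y$ a \emph{successor} of $x$ if $G(y|x)>0$. For a singular $x$, let $\Rc(x)$ be the smallest set that contains $x$ and all successors of its own singular elements. Let $n(x)\in\{2,3,\dots,\infty\}$ be the least number of jumps in which the chain can leave $\Rc(x)$ when started from $x$.

\begin{theorem}
\label{t:iff}
Suppose $\Xc$ is finite, and neither the rates nor the measures $\rho_x$ depend on time. The convergence $v^\pi_0\to v^*_0$ holds for all $T$, $c$, and $f$ if and only if
\begin{equation}
\label{crit}
\gamma_x\big(h^{n(x)}\big)=o(h)\quad\text{as }h\downarrow0,\quad\text{for every singular $x$ with }n(x)<\infty .
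\end{equation}
\end{theorem}

\begin{proof}
Put $p_x(h)=Q_{0,h}(\Xc\setminus\Rc(x)|x)$. If $n(x)=\infty$, then $p_x=0$. Otherwise, the exponential series shows that $p_x(h)/h^{n(x)}$ has a finite positive limit as $h\downarrow0$. Since $\gamma_x$ is nondecreasing and $\gamma_x(p)/p$ is nonincreasing, $\gamma_x(p_x(h))$ and $\gamma_x(h^{n(x)})$ are of the same order.

Suppose \eqref{crit} holds. At a nonsingular state, $\gamma_x(p)\le a_xp$, and \eqref{upA} gives $-\varDelta_{t,r}(x)\le O(h^2)$ for $\tilde v$. At a singular state, repeated use of \eqref{always} shows that $\tilde v_r\le\tilde v_r(x)$ on $\Rc(x)$. Hence $p^+\le p_x(h)$, and \eqref{upB} gives $-\varDelta_{t,r}(x)\le o(h)$. Convergence follows from \eqref{upsum} and Lemma \ref{l:lower}.

Suppose \eqref{crit} fails at $x$. For any $T$ and all small $h$, the interval $[h,2h]$ contains a number $T/N$. Thus there is $\nu>0$ such that, for every $T$,
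\begin{equation}
\label{bad}
\gamma_x\big(p_x(T/N)\big)\ge\nu\,T/N\quad\text{for infinitely many }N .
\end{equation}
Take $f=\1_{\Xc\setminus\Rc(x)}$. Put $c(y)=-\lambda a_y$ for nonsingular $y\in\Rc(x)$, and $c(y)=0$ for all other $y$. We have $H(y,f)=0$ at singular states of $\Rc(x)$, $H(y,f)\le\lambda a_y$ at its other states, and $H(y,f)\le0$ outside $\Rc(x)$. The function $v_t\equiv f$ is therefore a supersolution, and $v^*_0(x)\le0$.

Let $\delta=\min\{1/4,\nu/(8\lambda)\}$, and choose $T$ so small that $C_0T\le\delta$. Consider a uniform partition satisfying \eqref{bad}, with step $h$. Since $\rho_y\ge\Eb$, we have $v^\pi_{t_i}\ge v^\pi_{t_{i+1}}-C_0h$, and so $v^\pi_{t_i}\ge f-\delta$. Write $z_i=v^\pi_{t_i}(x)$.

If $z_{i+1}\le\delta$, then the function $v^\pi_{t_{i+1}}-z_{i+1}$ vanishes at $x$, is at least $1/2$ outside $\Rc(x)$, and is at least $-2\delta$ everywhere. Formula \eqref{Kus} and the inequality $\check g(p)\le p$ give
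\[
z_i-z_{i+1}\ge\tfrac12\gamma_x\big(p_x(h)\big)-2\delta\lambda h\ge\nu h/4 .
\]
If $z_{i+1}>\delta$, then $z_i\ge\delta-C_0h$. Starting from $z_N=0$, we obtain by induction $z_0\ge\min\{\nu T/4,\ \delta-C_0h\}$. Hence $\limsup v^\pi_0(x)>0\ge v^*_0(x)$.
\end{proof}

\begin{example}
Consider the chain $0\to1\to2$ with unit rates and absorbing state $2$. Use the expectation at states $1$ and $2$, and a measure with $a=\infty$ at state $0$. Then $\Rc(0)=\{0,1\}$ and $n(0)=2$, so \eqref{crit} reads $\gamma_0(p)=o(\sqrt p)$. Thus every measure that violates the growth bound in condition (a) yields a counterexample. This includes the mean--semideviations of orders $q\ge2$.

The nested evaluations may even have no limit. Let $1=p_0>p_1>\cdots$ with $p_{k+1}/p_k\to0$. Let $\rho_0$ have the single distortion $g$ obtained by linear interpolation of $\sqrt p$ at these points. Then $g(p)\le\sqrt p$, with equality at each $p_k$, so \eqref{crit} fails. For the data $T,c,f$ constructed in the proof, $\limsup v^\pi_0(0)>v^*_0(0)$ along uniform partitions. On the other hand, $g(p)\le\sqrt{p_{k+1}}+p/\sqrt{p_k}$ on $[p_{k+1},p_k]$. For $s_k=(p_kp_{k+1})^{1/4}$ this gives $g(s_k^2)\le2\sqrt{p_{k+1}}=o(s_k)$. Along uniform partitions with steps in $[s_k/2,s_k]$, the first part of the proof shows that $v^\pi_0(0)\to v^*_0(0)$.
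\end{example}

\section{Path-Dependent Costs}
\label{s:path}

Because the state space is general and the rates are only measurable in time, we may take the whole history as the state. This turns $v^*$ into a dynamic risk measure.

\begin{theorem}
\label{t:path}
For every family $\rho_{t,x}$ as in section \ref{s:prelim}, there is a coherent time-consistent dynamic risk measure $\varrho$ on $\Zc_T$ such that, for all $c$ and $f$,
\begin{equation}
\label{Markov}
\varrho_{t,T}\big(Z_T(c,f)\big)=\int_0^tc_\tau(X_\tau)\,d\tau+v^*_t(X_t).
\end{equation}
Suppose, in addition, that Assumption \ref{a:time} and condition {\rm(a)} of Theorem \ref{t:approx} hold. For $Z\in\Zc_T$, put $Y^\pi_N=Z$, and let $Y^\pi_i$ be the value of $\rho_{t_i,X_{t_i}}$ at the conditional distribution of $Y^\pi_{i+1}$ given $\Fc_{t_i}$. Then $Y^\pi_0\to\varrho_{0,T}(Z)$ as $|\pi|\to0$, for every initial state.
\end{theorem}

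\begin{proof}
Let $\varXi$ be the standard Borel space of piecewise-constant right-continuous paths on $[0,T]$ with finitely many jumps. Let $\varXi_t$ be the set of paths that are constant on $[t,T]$, and let $\xi^t\in\varXi_t$ be the path $\xi$ stopped at $t$. The stopped process $X^t$ is a Markov jump process on $\varXi$. At time $t$, it jumps from $\xi\in\varXi_t$, with the rate $G_t(dy|\xi_T)$, to the path equal to $\xi$ on $[0,t)$ and to $y$ on $[t,T]$. States outside $\varXi_t$ are given zero rates. We attach the measure $\rho_{t,\xi_T}$ to $(t,\xi)$. Let $V^\eps[Z]\uparrow V[Z]$ be the functions of Theorem \ref{t:least} for this process, with zero running cost and final cost $Z$. Define
\[
\varrho_{t,T}(Z)(\xi)=V_t[Z](\xi^t).
\]
Sums and positive multiples of supersolutions are supersolutions for the corresponding final costs. By minimality, $\varrho_{t,T}$ is monotonic and sublinear.

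Call a Borel set of pairs $(t,\xi)$ \emph{invariant} if, together with $(t,\xi)$, it contains $(\tau,\xi)$ and $(\tau,\xi')$ for all later times $\tau$ and all paths $\xi'$ to which $\xi$ can jump at time $\tau$. The uniqueness proof in Lemma \ref{l:comp} applies on any invariant set. Hence, on such a set, $V^\eps$ and $V$ depend only on the final values in that set.

For $\zeta\in\varXi_t$, the set $\{(\tau,\xi):\tau\ge t,\ \xi^t=\zeta\}$ is invariant, and every $Y\in\Zc_t$ is constant on it. Thus $V_t[Z+Y]=V_t[Z]+Y$, and $\varrho$ is coherent.

For $Y=\varrho_{r,T}(Z)$, it follows that $V_r[Y]=Y=V_r[Z]$ on $\varXi_r$. The set $[0,r]\times\varXi_r$ is invariant for the horizon $r$. By Theorem \ref{t:least}(i), $V[Y]=V[Z]$ on this set, which is time consistency.

The set $\{(t,\xi):\xi\in\varXi_t\}$ is invariant as well. On it, the function $\int_0^tc_\tau(\xi_\tau)\,d\tau+v^\eps_t(\xi_T)$ has the time derivative $-H^\eps_t(\xi_T,v^\eps_t)$, the jumps $v^\eps_t(y)-v^\eps_t(\xi_T)$, and the final value $Z_T(c,f)$. It therefore coincides with $V^\eps[Z_T(c,f)]$. Letting $\eps\downarrow0$ gives \eqref{Markov}.

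Finally, the recursion for $Y^\pi$ is \eqref{DP} for the stopped process, which inherits Assumption \ref{a:time} and condition (a). The convergence follows from Theorem \ref{t:approx}.
\end{proof}

\end{document}
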